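# Counting the Learners in Pure Exploration for Combinatorial Bandits with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based algorithms for pure exploration keep one online learner for every answer that has ever been empirically best. Combinatorial problems have exponentially many answers, and Jourdan et al. (2021) ask how many learners their CombGame meta-algorithm calls, expecting few. We study this number for $d$ Gaussian arms. Under any non-adaptive sampling rule, the expected number of distinct empirical best answers in $T$ rounds is $O(d^2\ln T)$, for all answer sets, means and variances. Under periodic sampling it grows at most as $\omega^2\ln T$, where $\omega$ is the Gaussian width of the answer set, and we prove a matching lower bound for every matroid. These bounds fail under adaptive sampling. We construct an instance of CombGame that calls all of its $2^d$ learners within a horizon at which every non-adaptive rule meets $O(d^3)$ answers. Over adaptive rules that begin with $g$ observations of each arm, the worst case is $T/\sqrt g$ up to factors polynomial in $d$ and $\ln T$.

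## 1 Introduction

In a combinatorial bandit with semi-bandit feedback, an agent repeatedly selects a set of arms and sees a noisy reward for each of them. In pure exploration, it must find the set with the largest mean in a family $\mathcal I$ of answers, such as the batches of size $k$ or the spanning trees of a graph. This family is typically exponential in the number of arms, so an efficient algorithm can only touch a small part of it.

The CombGame meta-algorithm of Jourdan et al. (2021) follows the game approach of Degenne et al. (2019). In each round it computes the empirically best answer, which we call the *leader*, and lets a learner reserved for that answer choose the allocation. The number of distinct leaders therefore determines how many learners are stored. It also enters the finite-time guarantee, in which the regrets of the learners add up. Jourdan et al. bound this number by $|\mathcal I|$, which puts a factor $|\mathcal I|-1$ in the constant $C_\nu$ of their Theorem 3. In their Appendix I they ask for the true number, and expect it to be much smaller than $|\mathcal I|$.

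We determine how far the count $|\mathcal I|$ can be improved. Bounding the number of leader *changes* does not settle the matter. Between two nearly tied answers the lead changes about $\sqrt T$ times, although only two learners are called.

**Contributions.** (1) For non-adaptive sampling, we prove a bound that is polynomial in the dimension and logarithmic in time. It holds for every answer set and requires no gap. For periodic sampling, the coefficient of $\ln T$ is of the order of the squared Gaussian width. (2) We show that this order is exact for every matroid. The lower bound applies to CombGame with any learner. (3) We give an instance of CombGame, based on Hedge with answer-dependent priors, that calls every one of its exponentially many learners. (4) We find the worst-case growth rate under adaptive sampling. Without forced exploration, it is nearly linear in time.

### 1.1 Related Work

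One learner per answer is used by Degenne et al. (2019, 2020) and Jourdan et al. (2021). Other designs avoid this, for example through a single learner (Tirinzoni et al., 2020) or Frank–Wolfe updates (Tzeng et al., 2023). Katz-Samuels et al. (2020) use Gaussian widths to replace union bounds in the sample complexity. None of these works bounds the number of distinct leaders.

The closest result we know is due to Devroye et al. (2015). When all arms are perturbed by Gaussian random walks, they bound the expected number of leader changes by $\sqrt T$ times a factor polynomial in the dimension. We know of no earlier bound that is both polynomial in $d$ and logarithmic in $T$.

Our upper bound rests on an isolation lemma, in the line of Mulmuley et al. (1987), Beier and Vöcking (2006) and Röglin and Teng (2009). Their lemmas control gaps in value in terms of the number of variables. Ours controls Euclidean distances to ties in terms of the Gaussian width. It uses the face decomposition behind Steiner formulas (see McCoy and Tropp, 2014) and the bound on the Wills functional of McMullen (1991) and Vitale (1996).

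Our lower bound for matroids is a noise-sensitivity estimate, a theme developed by Chatterjee (2014). One step borrows the merging of bases from swap rounding (Chekuri et al., 2010). The last construction uses the idea that a martingale can be held near zero by controlling its step size (Gurel-Gurevich et al., 2014).

## 2 Preliminaries

### 2.1 Problem Formulation

There are $d$ independent arms, and arm $a$ has law $\mathcal N(\mu_a,\sigma_a^2)$. The action set $\mathcal A$ and the answer set $\mathcal I$ are families of subsets of $[d]$, with $|\mathcal I|\ge2$. In round $t$ the agent plays $A_t\in\mathcal A$ and observes one sample of each arm in $A_t$. We write $\tilde N_{t,a}$ and $\mu_{t,a}$ for the count and the empirical mean of arm $a$ after $t$ rounds.

The goal is to find $I^*(\mu)$, where $I^*(\lambda):=\arg\max_{I\in\mathcal I}\langle\lambda,\mathbf 1_I\rangle$. The means are unrestricted, as in Appendix H of Jourdan et al. (2021). We use the parameters
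$$K:=\max_{A\in\mathcal A}|A|,\qquad d_0:=\max_{I,J\in\mathcal I}|I\triangle J|,\qquad \omega:=\mathbb E\max_{I\in\mathcal I}\langle G,\mathbf 1_I\rangle,$$
where $G$ is a standard Gaussian vector. The *Gaussian width* $\omega$ satisfies $1/(2\pi)\le\omega^2\le 2d_0\ln|\mathcal I|$. The letters $c$ and $C$ denote positive absolute constants.

**Policies.** A sampling rule is *non-adaptive* if its actions are independent of the rewards. It is *periodic* with period $m$ if it repeats a fixed list of $m$ actions covering all arms. A strategy is *$\delta$-correct* if, on every bandit with a unique best answer, it stops with a wrong answer with probability at most $\delta$. Every $\delta$-PAC strategy is $\delta$-correct.

### 2.2 Leaders and Learners

An initialization of $n_0$ rounds observes each arm at least once. For $t\ge n_0$, the leader is $\hat I_t:=I^*(\mu_t)$. We study
$$M_T:=\big|\{\hat I_t:\ n_0\le t\le T\}\big|,$$
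with the sampling rule run without stopping.

In round $t+1$, CombGame asks the learner of $\hat I_t$ for a distribution $w_{t+1}$ over actions, with arm marginals $\tilde w_{t+1}$. It turns this distribution into an action by tracking or by sampling, and returns an optimistic reward vector $r_{t+1}$ to the same learner. If it is still running after round $T$, it therefore calls at least $M_T$ learners.

Our lower bounds concern bandits that cannot be solved in $T$ rounds. A bandit is *$T$-flat* if all $\sigma_a=1$ and $\|\mu\|_2\le1/(10\sqrt T)$.

## 3 Non-Adaptive Sampling Rules

### 3.1 Upper Bound

**Theorem 1.** *For all action sets, answer sets, means and variances:*

*(a) every non-adaptive sampling rule satisfies $\mathbb E[M_T]\le 4+6400\,d_0\,d\ln T$;*

*(b) every periodic rule with period $m$ satisfies $\mathbb E[M_T]\le C\omega^2\big(m+\ln(1+T/\omega^2)\big)$.*

For best-arm identification, $\omega^2$ is of order $\ln d$. For top-$k$ identification with $k\le d/2$, it is of order $k^2\ln(d/k)$. For the $n^{n-2}$ spanning trees of the complete graph, it is of order $n^2\ln n$.

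**Proof Scheme.** We cut time into windows in which the counts change little. Read backwards in time, the empirical means have independent increments. This lets us bound the probability that an answer leads *at some time* in a window by the expectation of a test function at a *single* time.

Summing over answers gives a sum over the faces of $\mathrm{conv}\{\mathbf 1_I\}$, in which a $k$-dimensional face stands for a tie of codimension $k$. Because a lattice simplex has volume at least $1/k!$, a packing argument shows that the contribution of $k$-dimensional faces decays geometrically in $k$. Each window thus has at most four leaders on average. Appendix B gives the details.

### 3.2 Lower Bound

When the only action is $[d]$, all strategies collect the same data. A lower bound in this case applies to CombGame with any learner.

**Theorem 2.** *Let $\mathcal I$ be the set of bases of any matroid, let $\mathcal A=\{[d]\}$, $T\ge2\lceil\omega^2\rceil$ and $\delta\le1/10$. On every $T$-flat bandit, with probability at least $1/2$, any $\delta$-correct strategy is still running after round $T$ and*
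$$M_T\ \ge\ c\,\min\big\{\omega^2\ln(T/\omega^2),\ e^{c\omega}\big\}.$$

Some cap is necessary, since $M_T\le|\mathcal I|$. Below the cap, Theorems 1(b) and 2 give
$$\mathbb E[M_T]=\Theta\big(\omega^2\ln(T/\omega^2)\big)$$
for each matroid, with constants that do not depend on the matroid. Top-$\lfloor d/2\rfloor$ identification shows that the order $d^2\ln T$ in Theorem 1(a) is also attained.

**Proof Scheme.** We show that a perturbation of relative size $\varepsilon$ leaves the best basis unchanged with probability at most $e^{-c\varepsilon\omega}$. Leaders at times whose logarithms differ by many multiples of $\omega^{-2}$ then rarely coincide. See Appendix C.

## 4 Adaptive Sampling Rules

### 4.1 An Instance of CombGame that Calls Every Learner

The guarantee of Jourdan et al. (2021) allows any learner with sublinear regret. Consider Hedge with a prior $\pi_I$ that depends on the answer. At its $n$-th call, the learner of $I$ plays
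$$w(A)\ \propto\ \pi_I(A)\exp\Big(n^{-1/2}\sum_{s}\langle\mathbf 1_A,r_s\rangle\Big),\tag{1}$$
where $s$ ranges over its previous calls. If $\ln(1/\pi_I(A))=O(d^2)$ for all $A$, the usual analysis (Cesa-Bianchi and Lugosi, 2006) bounds its regret by $O\big((d^2+\max_s\|r_s\|_1^2)\sqrt n\big)$.

We allow any exploration bonus $f(t)=O(\ln t)$, which covers both choices of Jourdan et al. The constants in the next theorem depend on $f$.

**Theorem 3.** *Let $d\ge2$, $\mathcal I=2^{[d]}$, $\mathcal A=2^{[d]}\setminus\{\emptyset\}$ and $\delta\le1/10$. There are priors with $\ln(1/\pi_I(A))=O(d^2)$ and a horizon $T=O(4^d)$ with the following property. Run CombGame with the learners (1), the full initialization, C-Tracking and a $\delta$-correct stopping rule. On every $T$-flat bandit, with probability at least $1/2$, it calls all $2^d$ learners by round $T$, before it stops.*

On the same bandit and up to the same horizon, every non-adaptive rule has $\mathbb E[M_T]=O(d^3)$. A regret guarantee alone therefore cannot improve the count $|\mathcal I|$.

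**Proof Scheme.** The prior of each answer favors the one arm whose sign must change to reach the next answer of a Gray code. On a flat bandit, the rewards are too small to overturn the priors. An arm is left alone as soon as its sign changes, so it is still near zero when its next turn comes. See Appendix D.

### 4.2 Worst-Case Growth

In Theorem 3, $M_T$ is of order $\sqrt T$. Adaptive rules can produce many more leaders when the counts are unbalanced.

**Theorem 4.** *Let all variances equal one, and let $g\ge1$ be an integer.*

*(a) For every problem, bandit and sampling rule, the expected number of rounds $t<T$ with $\min_a\tilde N_{t,a}\ge g$ and $\hat I_{t+1}\neq\hat I_t$ is at most*
$$K+6Kd\,\big(2+\sqrt{2\ln T}\big)\,\frac{T}{\sqrt g}.$$

*(b) Let $T$ be large enough, $g\le T/2$ and $\ell:=\lceil\log_2T\rceil$. There are a problem with $d\le\ell^9$ arms and a deterministic sampling rule, which observes all arms in each of its first $g$ rounds, such that on every $T$-flat bandit*
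$$\mathbb P\Big[M_T\ge\frac{T}{\ell^{11}\sqrt g}\Big]\ge\frac12 .$$

Suppose a rule forces counts of order at least $t^\alpha$, with $\alpha\in[0,1]$. Summing (a) over dyadic periods gives a bound of order $T^{1-\alpha/2}$. By (b), no bound with a prefactor polynomial in $d$ has a smaller exponent. For the $\sqrt t$ exploration of Garivier and Kaufmann (2016), the worst-case exponent is $3/4$.

The four learners of Jourdan et al. (2021) all start from an allocation that covers every arm. Each new leader then causes some exploration, which gives a bound free of $|\mathcal I|$.

**Corollary 5.** *Let all variances equal one, and suppose that the first allocation of each learner gives every arm a weight of at least $p>0$. If CombGame samples $A_t\sim w_t$, then*
$$\mathbb E[M_T]=O\Big(d\,\big(1/p+K\sqrt{\ln T}\big)\,T^{2/3}\Big).$$
*With C-Tracking, the same bound holds with an additional term $|\mathcal A|^2/p$.*

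## 5 Conclusion

The expectation that few learners are called is correct for non-adaptive sampling, and for matroids the squared Gaussian width gives the exact order. It is false for the CombGame meta-algorithm in general, because answer-dependent allocations can steer the empirical means through every cell.

Our lower bounds concern the number of learners. They do not imply that the sample complexity of CombGame must grow with $|\mathcal I|$. Theorem 3 also uses priors that we chose. For the four learners of Jourdan et al. (2021) on general action sets, the worst case lies between Theorem 2 and Corollary 5, and we leave its order open. A second question is whether Theorem 1 extends beyond Gaussian arms.

## Appendix A. Notation and Outline

Appendices B to E prove Theorems 1 to 4, in order. Corollary 5 is proved in Appendix E.

We write $P:=\mathrm{conv}\{\mathbf 1_I:I\in\mathcal I\}$, whose vertices are exactly the $\mathbf 1_I$. The norm $\|\cdot\|$ is Euclidean, and $\phi_\Gamma$ is the density of $\mathcal N(0,\Gamma)$.

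The samples of each arm are drawn in advance, and $\bar Y_a(n)$ is the mean of the first $n$ samples of arm $a$. Thus $\mu_{t,a}=\bar Y_a(\tilde N_{t,a})$, and $(\bar Y_a(n))_n$ is a reverse martingale. There are countably many count vectors, so almost surely all leaders are unique.

We use the following published facts.

- **(F1)** For compact $Q\subset\mathbb R^d$, $\ \mathbb E\exp\max_{z\in Q}\big(\langle G,z\rangle-\|z\|^2/2\big)\le\exp\mathbb E\max_{z\in Q}\langle G,z\rangle$ (McMullen, 1991; Vitale, 1996).
- **(F2)** If $h$ is $L$-Lipschitz, then $\mathbb E e^{s(h(G)-\mathbb Eh(G))}\le e^{s^2L^2/2}$ for all real $s$ (Boucheron et al., 2013).
- **(F3)** Sudakov's minoration, applied to the $1$-separated points $\mathbf 1_I$, gives $\ln|\mathcal I|\le C\omega^2$ (Boucheron et al., 2013).
- **(F4)** If $B,B'$ are bases of a matroid and $a\in B\setminus B'$, there is $b\in B'\setminus B$ such that $B\triangle\{a,b\}$ and $B'\triangle\{a,b\}$ are bases (Brualdi, 1969).
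- **(F5)** For $\xi\sim\mathcal N(0,1)$, the function $z\mapsto\mathbb E[\xi-z\mid\xi>z]$ is decreasing. For $z\ge0$ it lies in $[1/(z+2),\,1]$ (Sampford, 1953).

The next lemma reduces all the lower bounds to the case $\mu=0$.

**Lemma 6.** *Let the variances equal one, and let $\mathcal E$ be an event on the first $T$ rounds with $\mathbb P_0[\mathcal E]\ge3/4$. On every $T$-flat bandit, $\mathbb P_\mu[\mathcal E]\ge1/2$. For a $\delta$-correct strategy with $\delta\le1/10$, this remains true for the intersection of $\mathcal E$ with the event that the strategy is still running after round $T$.*

*Proof.* The KL divergence between the laws of $T$ rounds under $0$ and under $\mu$ is at most $T\|\mu\|^2/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt T\|\mu\|/2\le1/20$.

Every answer $I$ is uniquely best for some arbitrarily small mean vectors. Passing to the limit, the probability under $\mu=0$ of stopping within $T$ rounds with an answer other than $I$ is at most $\delta$. Applying this to two different answers, the probability of stopping within $T$ rounds is at most $2\delta\le1/5$. Finally, $3/4-1/5-1/20=1/2$. ∎

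## Appendix B. Proof of Theorem 1

### B.1 Hitting a Cone

Let $\Theta$ be a polyhedral cone with nonempty interior, and let $\Pi$ be the projection onto it. Put $v(u):=u-\Pi(u)$. Let $k(u)$ be the codimension of the face of $\Theta$ that has $\Pi(u)$ in its relative interior. Our test function is
$$\psi_\Theta(u):=2^{k(u)}e^{-\|v(u)\|^2}.$$

**Lemma 7.** *For all $y\in\Theta$ and all diagonal $D$ with $0\preceq D\preceq\mathrm{Id}$, we have $\mathbb E\,\psi_\Theta(y+D^{1/2}G)\ge1$.*

*Proof.* First let $D$ be invertible, and put $H(u):=u+Dv(u)$. The map $H$ is onto. Indeed, for any $z$, the minimizer of $\|D^{-1/2}(u-z)\|^2+\mathrm{dist}(u,\Theta)^2$ satisfies $H(u)=z$.

The map $v$ is piecewise linear, and almost everywhere its derivative is an orthogonal projector $R$ of rank $k(u)$. Hence $0<\det\nabla H(u)=\det(\mathrm{Id}+RDR)\le2^{k(u)}$.

Since $y\in\Theta$, we have $\langle u-y,v(u)\rangle\ge\|v(u)\|^2$. Expanding the square gives
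$$\|D^{-1/2}(H(u)-y)\|^2\ge\|D^{-1/2}(u-y)\|^2+2\|v(u)\|^2 .$$
By the change of variables formula,
$$1\le\int\phi_D(H(u)-y)\det\nabla H(u)\,du\le\int\phi_D(u-y)\,\psi_\Theta(u)\,du .$$

If $u_n\to u$, then $k(u_n)\le k(u)$ for large $n$. Thus $\psi_\Theta$ is bounded and upper semicontinuous. The case of singular $D$ follows by approximation and the reverse Fatou lemma. ∎

### B.2 Isolation Lemma

Fix a positive definite diagonal matrix $S$. For a face $F$ of $P$ of dimension $k$, let
$$\Theta_F:=\{u:\ \text{every point of }F\text{ maximizes }\langle Su,\cdot\rangle\text{ over }P\},\qquad L_F:=S\,\mathrm{span}(F-F).$$
The cone $\Theta_F$ spans $L_F^\perp$, and integrals over it are $(d-k)$-dimensional. For a vertex $\mathbf 1_I$ we write $\Theta_I$. Triangulate each face $F$ using only its vertices, and let $n_F$ be the number of $k$-simplices in the triangulation.

**Lemma 8.** *Let $\Gamma\succ0$, $\bar u\in\mathbb R^d$ and $\omega_\Gamma:=\mathbb E\max_I\langle\Gamma^{-1/2}G,\mathbf 1_I\rangle$. For all $k\ge0$,*
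$$\sum_{\dim F=k}n_F\int_{\Theta_F}\phi_\Gamma(p-\bar u)\,dp\ \le\ (e\,\omega_\Gamma)^k .$$

*Proof.* For $k=0$ the sum equals one. Let $k\ge1$ and $r>0$. Consider the map $(p,x)\mapsto p+rx$, on the pairs for which $x$ maximizes $\langle Sp,\cdot\rangle$ over $P$.

This map is injective. If $p+rx=p'+rx'$, then
$$0\le\langle S(p-p'),x-x'\rangle=-r\langle S(x-x'),x-x'\rangle,$$
so $x=x'$ and $p=p'$. Therefore the sets $\Theta_F+r\,\mathrm{relint}\,\Delta$ are disjoint, as $F$ ranges over the $k$-faces and $\Delta$ over the $k$-simplices of $F$.

Write the points of $\Delta$ as $x_0+E\lambda$, where $E$ is an integer $d\times k$ matrix and $\lambda$ ranges over the standard simplex, of volume $1/k!$. The columns of $SE(E^\top S^2E)^{-1/2}$ form an orthonormal basis of $L_F$. Hence the Jacobian of $(p,\lambda)\mapsto p+r(x_0+E\lambda)$ is
$$r^k\frac{\det(E^\top SE)}{\sqrt{\det(E^\top S^2E)}}=r^k\frac{\sum_Js_Je_J^2}{\sqrt{\sum_Js_J^2e_J^2}}\ \ge\ r^k .$$
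Here we used the Cauchy–Binet formula, where $J$ ranges over the $k$-subsets of rows, $e_J$ is the corresponding minor of $E$, and $s_J=\prod_{a\in J}S_{aa}$. The inequality holds because $e_J$ is an integer, so that $e_J^2\ge|e_J|$.

At $y=p+rx$ we have $\phi_\Gamma(p-\bar u)\le\max_{x'\in P}\phi_\Gamma(y-\bar u-rx')$. Integrating over the disjoint sets gives
$$\frac{r^k}{k!}\sum_{\dim F=k}n_F\int_{\Theta_F}\phi_\Gamma(p-\bar u)\,dp\le\int_{\mathbb R^d}\max_{x\in P}\phi_\Gamma(y-rx)\,dy\le e^{r\omega_\Gamma}.$$
The last step is (F1) with $Q=r\Gamma^{-1/2}P$. Take $r=k/\omega_\Gamma$ and use $k!\le k^k$. ∎

### B.3 Leaders in a Window

**Lemma 9.** *Let the counts be deterministic and $n_0\le s\le s'$. Let $\eta_a\in(0,1]$ satisfy $1-\tilde N_{s,a}/\tilde N_{s',a}\le\eta_a$ for all $a$. The expected number of distinct leaders in rounds $s,\dots,s'$ is at most $4$ if either*

*(i) $d_0\sum_a\eta_a\le1/800$, or*

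*(ii) every $\eta_a$ equals $\eta:=1/(3200\,\omega^2+2\ln|\mathcal I|)$.*

*Proof.* Take $S=\mathrm{diag}\big(\sigma_a(\eta_a/\tilde N_{s,a})^{1/2}\big)$ and $X_t:=S^{-1}\mu_t$. Then $I$ leads in round $t$ exactly when $X_t\in\Theta_I$. Moreover $X_s\sim\mathcal N(\bar u,\Gamma)$, with $\bar u=S^{-1}\mu$ and $\Gamma=\mathrm{diag}(1/\eta_a)$.

We have $\mathrm{Cov}(\bar Y_a(n),\bar Y_a(n'))=\sigma_a^2/\max\{n,n'\}$. So for $t\in[s,s']$, the increment $X_s-X_t$ is a centered Gaussian vector independent of $(X_{t'})_{t'\ge t}$. Its covariance is diagonal, with entries $(1-\tilde N_{s,a}/\tilde N_{t,a})/\eta_a\le1$.

The event that $t$ is the *last* round of the window with $X_t\in\Theta_I$ depends only on $(X_{t'})_{t'\ge t}$. Applying Lemma 7 conditionally on these variables, and summing over $t$, gives
$$\mathbb P[I\text{ leads in the window}]\le\mathbb E\,\psi_{\Theta_I}(X_s).$$

The faces of $\Theta_I$ are the cones $\Theta_F$ with $F\ni\mathbf 1_I$. The points projecting into the relative interior of $\Theta_F$ are the orthogonal sums $p+v$, with $p\in\mathrm{relint}\,\Theta_F$ and $v\in\mathrm{cone}\,S(F-\mathbf 1_I)$. At such a point, $\psi_{\Theta_I}=2^{\dim F}e^{-\|v\|^2}$.

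We claim that a nonzero $v\in L_F$ lies in $\mathrm{cone}\,S(F-\mathbf 1_I)$ for at most $n_F$ vertices $\mathbf 1_I$ of $F$. This cone is the union of the corresponding cones of the simplices containing $\mathbf 1_I$. For a simplex with vertices $x_0,\dots,x_k$, write uniquely $v=\sum_i\lambda_iSx_i$ with $\sum_i\lambda_i=0$. Then $v$ is in the cone at $x_j$ exactly when $\lambda_j$ is the only negative coefficient. Each simplex thus accounts for at most one vertex, which proves the claim.

The expected number of leaders is consequently at most
$$\sum_{k\ge0}2^k\sum_{\dim F=k}n_FJ_F,\qquad J_F:=\int_{\Theta_F}\int_{L_F}\phi_\Gamma(p+v-\bar u)\,e^{-\|v\|^2}\,dv\,dp.\tag{2}$$

*Case (i).* For real $y$ and $v$ we have $\eta_a(y+v)^2+v^2\ge\frac{\eta_a}{1+\eta_a}y^2$. Hence, for vectors $y$ and $v$,
$$\phi_\Gamma(y+v)\,e^{-\|v\|^2/2}\le\prod_a(1+\eta_a)^{1/2}\,\phi_{\Gamma+\mathrm{Id}}(y)\le\sqrt e\,\phi_{\Gamma+\mathrm{Id}}(y).$$
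It follows that $J_F\le\sqrt e\,(2\pi)^{k/2}\int_{\Theta_F}\phi_{\Gamma+\mathrm{Id}}(p-\bar u)\,dp$.

Centering at a fixed answer and using the Cauchy–Schwarz inequality gives $\omega_{\Gamma+\mathrm{Id}}\le(d_0\sum_a\eta_a)^{1/2}\le800^{-1/2}$. By Lemma 8, the sum (2) is at most
$$\sqrt e\sum_{k\ge0}\big(2e\sqrt{2\pi/800}\big)^k\le2\sqrt e<4 .$$

*Case (ii).* The density now factorizes over $L_F$ and $L_F^\perp$. Let $\bar u_F$ be the projection of $\bar u$ on $L_F$. Let $q_F\in[0,1]$ be the mass of $\Theta_F$ under the factor on $L_F^\perp$. Gaussian integration gives
$$J_F=q_F\Big(\frac\eta{2+\eta}\Big)^{k/2}e^{-\frac{\eta}{2+\eta}\|\bar u_F\|^2},\qquad z_F:=\pi^{k/2}\!\int_{\Theta_F}\!\phi_\Gamma(p-\bar u)\,dp=q_F\Big(\frac\eta2\Big)^{k/2}e^{-\frac\eta2\|\bar u_F\|^2}.$$
Thus $J_F\le z_F^\theta$ for $\theta:=2/(2+\eta)\in[2/3,1)$.

A simplex is determined by its vertices, so $\sum_{\dim F=k}n_F\le|\mathcal I|^{k+1}$. Hölder's inequality and Lemma 8, with $\omega_\Gamma=\omega\sqrt\eta$, give
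$$\sum_{\dim F=k}n_Fz_F^\theta\le\big(e\omega\sqrt{\pi\eta}\big)^{k\theta}\,|\mathcal I|^{(k+1)(1-\theta)}\le\big(e\sqrt{\pi/3200}\big)^{2k/3}e^{(k+1)/4}.$$
Since $2e^{1/4}\big(e\sqrt{\pi/3200}\big)^{2/3}<1/2$, the sum (2) is at most $2e^{1/4}<4$. ∎

### B.4 Counting the Windows

For (a), condition on the actions. Group the rounds according to the value of $\lfloor1600\,d_0\sum_a\ln\tilde N_{t,a}\rfloor$. This gives at most $1+1600\,d_0d\ln T$ windows. In each of them, case (i) of Lemma 9 applies with
$$\eta_a=\ln(\tilde N_{s',a}/\tilde N_{s,a})+\frac1{1600\,d_0d}.$$

For (b), take $\eta$ as in case (ii). By (F3), $1/\eta$ is of order $\omega^2$. The rounds before $4m/\eta$ contribute at most $4m/\eta$ leaders.

If arm $a$ appears $c_a\ge1$ times per period, then $|\tilde N_{t,a}-c_at/m|\le c_a$. For $4m/\eta\le s\le s'\le(1+\eta/2)s$, this gives
$$1-\frac{\tilde N_{s,a}}{\tilde N_{s',a}}\le\frac{s'-s+2m}{s'+m}\le\eta .$$
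The remaining rounds are covered by at most $1+(4/\eta)\ln(1+T\eta)$ such windows, and Lemma 9 concludes the proof. ∎

## Appendix C. Proof of Theorem 2

**Lemma 10.** *For the bases of a matroid, $d_0\le4\omega$.*

*Proof.* Start with bases $B,B'$ such that $|B\triangle B'|=d_0$. Choose a pair $a,b$ as in (F4), and only then reveal $G_a$ and $G_b$. In the basis containing the arm with the smaller value, exchange that arm for the other.

The sum $\langle G,\mathbf 1_B+\mathbf 1_{B'}\rangle$ increases by $|G_a-G_b|$, whose mean is $2/\sqrt\pi$. Both arms leave $B\triangle B'$, so the next step uses unrevealed coordinates. After $d_0/2$ steps the two bases coincide. Hence $2\omega\ge d_0/\sqrt\pi$. ∎

**Lemma 11.** *Let $U,V$ be independent standard Gaussian vectors and $\varepsilon\in(0,1]$. For the bases of a matroid,*
$$\mathbb P\big[I^*(U+\varepsilon V)=I^*(U-\varepsilon V)\big]\le e^{-\varepsilon\omega/48}.$$

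*Proof.* Fix an answer $I_0$ and put $r=\varepsilon/6$. Let $\Pi$ be the projection onto $Q:=r(P-\mathbf 1_{I_0})$. Let $F$ be the face of $P$ whose image in $Q$ has $\Pi(U)$ in its relative interior, and put $k=\dim F$.

*Step 1: $k$ is large.* The map $u\mapsto u-\Pi(u)/2$ is injective, since $\Pi$ is $1$-Lipschitz. Its Jacobian is $2^{-k}$ almost everywhere. Changing variables in the Gaussian integral gives
$$\mathbb E\big[2^{-k}\exp\big(\langle U,\Pi(U)\rangle/2-\|\Pi(U)\|^2/8\big)\big]\le1 .$$
Let $h(u):=\max_I\langle u,\mathbf 1_I-\mathbf 1_{I_0}\rangle$. This function is $\sqrt{d_0}$-Lipschitz, and $\mathbb Eh(U)=\omega$. The point $\Pi(U)$ maximizes $\langle U,z\rangle-\|z\|^2/2$ over $Q$, so the exponent above is at least $Y:=rh(U)/2-r^2d_0/4$. By the Cauchy–Schwarz inequality, (F2), Lemma 10 and $r\le1/6$,
$$\big(\mathbb E\,2^{-k/2}\big)^2\le\mathbb Ee^{-Y}\le e^{-r\omega/2+3r^2d_0/8}\le e^{-r\omega/4}.\tag{3}$$

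*Step 2: many exchanges are nearly tied.* Let $B=I^*(U)$ and $p=U-\Pi(U)$. All vertices of $F$ are optimal for $p$, and $\|U-p\|_\infty\le r$.

At least $k$ coordinates $a$ are non-constant on $F$. For each of them, choose a $p$-optimal basis $B'$ with $a\in B\triangle B'$. By (F4), $a$ has a partner $b$ such that exactly one of $a,b$ is in $B$, and both $B\triangle\{a,b\}$ and $B'\triangle\{a,b\}$ are bases.

If $a\in B$, the optimality of $B$ and $B'$ gives $U_a\ge U_b$ and $p_a\le p_b$. If $a\notin B$, both inequalities are reversed. In either case $|U_a-U_b|\le2r$.

*Step 3: the perturbation breaks a tie.* A basis that is optimal for both $U\pm\varepsilon V$ is optimal for $U$, and so equals $B$. Each pair from Step 2 must then satisfy $\varepsilon|V_a-V_b|\le|U_a-U_b|$, and hence $|V_a-V_b|\le1/3$.

At least $k/2$ of the arms $a$ lie in the same one of $B$ and $[d]\setminus B$, and their partners lie in the other. Condition on $U$ and on the coordinates of $V$ in that other set. The conditions for these arms are then independent, and each has probability below $1/2$. The probability in the lemma is therefore at most $\mathbb E\,2^{-k/2}$, and (3) concludes the proof. ∎

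*Proof of Theorem 2.* Let $\mu=0$ and $W=\lceil\omega^2\rceil$. Define $t_1=W$ and $t_{j+1}=\lceil t_je^{1/W}\rceil$. Then $e^{1/W}\le t_{j+1}/t_j\le e^{2/W}$. The number $n$ of these times that are at most $T$ satisfies
$$n\ge(W/2)\ln(T/W)\ge c\,\omega^2\ln(T/\omega^2).$$

For $i<j$, the standard Gaussian vectors $\sqrt{t_i}\,\mu_{t_i}$ and $\sqrt{t_j}\,\mu_{t_j}$ have correlation $\rho=\sqrt{t_i/t_j}$. Up to a common positive factor, they are distributed as $U\pm\varepsilon V$, with
$$\varepsilon^2=\frac{1-\rho}{1+\rho}=\tanh\Big(\frac14\ln\frac{t_j}{t_i}\Big)\ge\frac15\min\Big\{\frac{j-i}W,\,1\Big\}.$$
Lemma 11 gives $\mathbb P[\hat I_{t_i}=\hat I_{t_j}]\le e^{-c\sqrt{j-i}}+e^{-c\omega}$.

Let $Z$ be the number of pairs $(i,j)\in[n]^2$ with $\hat I_{t_i}=\hat I_{t_j}$. Then $\mathbb E[Z]\le Cn+n^2e^{-c\omega}$. The Cauchy–Schwarz inequality gives $M_T\ge n^2/Z$. By Markov's inequality, with probability at least $3/4$,
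$$M_T\ge\frac{n^2}{4\,\mathbb E[Z]}\ge c\min\{n,e^{c\omega}\}.$$
Lemma 6 concludes the proof. ∎

## Appendix D. Proof of Theorem 3

Let $\mu=0$. The full initialization plays every action once, so $n_0=2^d-1$ and each arm receives $2^{d-1}$ samples. The leader is $\{a:W_{t,a}>0\}$, where $W_{t,a}:=\tilde N_{t,a}\mu_{t,a}$.

Fix a directed Hamiltonian cycle of the hypercube $2^{[d]}$, and let $a(I)$ be the arm that changes when the cycle leaves $I$. The *Gray rule* plays $\{a(\hat I_t)\}$ in round $t+1$. Put $y=60\cdot2^d$, $n=100y^2$ and $T=n_0+n$.

### D.1 The Gray Rule Visits Every Answer

Each change of leader is one step along the cycle. Let $\theta$ be the round of the $2^d$-th change, and let $\theta'$ be the first $t\ge n_0$ with $\|W_t\|_1\ge y$.

Suppose the played arm has $|W_{t,a}|=z$. By (F5), the expected increase of $\|W_t\|_1$ is
$$\mathbb E|z+\xi|-z=2\,\mathbb E(\xi-z)_+\le2\,\mathbb P[\xi>z],$$
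which is twice the probability of a change of leader. Hence
$$\mathbb E\|W_{\theta\wedge T}\|_1\le d\,2^{(d-1)/2}+2\cdot2^d\le3\cdot2^d .$$
Since $\|W_t\|_1$ is a submartingale, Doob's inequality gives $\mathbb P[\theta'\le\theta\wedge T]\le1/20$.

After the initialization, $\|W_t\|^2-t$ is a martingale. If $\theta'>n_0$, then $\|W_{\theta'\wedge T}\|\le y+\max|\xi|$, where the maximum is over the $n$ new samples. As $\mathbb E\max\xi^2\le\sqrt{3n}$, optional stopping gives
$$\mathbb E[\theta'\wedge T-n_0]\le2y^2+2\sqrt{3n}\le3y^2 .$$
So $\mathbb P[\theta'\ge T]\le3/100$. With probability at least $0.92$ we have $\theta<\theta'<T$, and every answer leads before round $T$.

### D.2 CombGame Follows the Gray Rule

Let $\pi_I(A)$ be proportional to $1$ for $A=\{a(I)\}$ and to $e^{-\kappa d^2}$ otherwise. The constant $\kappa$ is chosen below. By the maximal inequality for reverse martingales, the event
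$$\mathcal G:=\big\{\bar Y_a(j)^2\le40\,d\,2^{-d}\ \text{ for all }a\text{ and all }j\ge2^{d-1}\big\}$$
has probability at least $0.95$. We work on $\mathcal G$.

The best response $\lambda_t$ minimizes $\sum_a\tilde w_{t,a}(\mu_{t-1,a}-\lambda_a)^2$ outside the open orthant containing $\mu_{t-1}$. All the weights are positive, so $\lambda_t$ is obtained by setting one coordinate of $\mu_{t-1}$ to zero. The optimistic reward is (Jourdan et al., 2021, Appendix E.2)
$$r_{t,a}=\Big(\frac{|\mu_{t-1,a}-\lambda_{t,a}|}{\sqrt2}+\sqrt{\frac{f(t-1)}{\tilde N_{t-1,a}}}\Big)^2 .$$
Thus $\|r_t\|_1\le\big(40d+4d\,f(t-1)\big)2^{-d}=O(d^22^{-d})$ for $t\le T$.

The exponents in (1) therefore lie between $0$ and $\sqrt T\cdot O(d^22^{-d})=O(d^2)$, with a constant independent of $\kappa$. For $\kappa$ large enough, each $w_t$ puts mass at least $1-\epsilon$ on the action of the Gray rule, where $\epsilon:=1/(4T^2)$.

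C-Tracking plays the action minimizing $N_{t-1,A}/\sum_{s\le t}w_{s,A}$, where $N_{t-1,A}$ counts the plays of $A$. At the end of the initialization, the count and the cumulative weight of every action equal one. Suppose the Gray rule has been followed before round $t\le T$.

- The action of the Gray rule has cumulative weight at least $N_{t-1,A}+1/2$. Its ratio is at most $1-1/(2T+1)$.
- Every other action has cumulative weight at most $N_{t-1,A}+T\epsilon$. Its ratio is at least $1-1/(4T)$.

By induction, CombGame follows the Gray rule up to round $T$. Every answer thus leads before round $T$ with probability at least $0.87$, and Lemma 6 concludes the proof. ∎

## Appendix E. Proof of Theorem 4

### E.1 Upper Bound

Let $\theta$ be the first round $t\ge n_0$ in which all counts are at least $g$. Put $h(u):=\max_I\langle u,\mathbf 1_I\rangle$ and
$$B_t:=h(\mu_{t+1})-\langle\mu_{t+1},\mathbf 1_{\hat I_t}\rangle\ge0 .$$
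On the event $\{\theta<T\}$,
$$\sum_{\theta\le t<T}B_t=h(\mu_T)-h(\mu_\theta)-\sum_{\theta\le t<T}\langle\mathbf 1_{\hat I_t},\mu_{t+1}-\mu_t\rangle .$$
The first difference is at most $2\sum_a\sup_{n\ge g}|\bar Y_a(n)-\mu_a|$. By Doob's inequality, this has expectation at most $4d/\sqrt g$.

An arm played at count $n$ has conditional mean increment $(\mu_a-\bar Y_a(n))/(n+1)$. The last sum therefore contributes at most $d\sum_{n\ge g}\frac1{\sqrt n\,(n+1)}\le2d/\sqrt g$ in expectation. Altogether,
$$\mathbb E\sum_{\theta\le t<T}B_t\le6d/\sqrt g.\tag{4}$$

If $\hat I_{t+1}\ne\hat I_t$, the two answers differ in some arm $a\in A_{t+1}$, since otherwise their difference in value would not have changed. Fix $a\in A_{t+1}$, and suppose that $a\notin\hat I_t$ and that some answer contains $a$. The case $a\in\hat I_t$ is symmetric.

Condition on the past and on all new samples except the noise $\xi$ of arm $a$. The best value of an answer containing $a$, minus the best value of an answer avoiding $a$, equals $(\xi-z)/\tilde N_{t+1,a}$ for some number $z$. So $a\in\hat I_{t+1}$ exactly when $\xi>z$, and $B_t\ge(\xi-z)_+/T$.

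Using (F5) when $z\le\sqrt{2\ln T}$, and the Gaussian tail bound otherwise,
$$\mathbb P[\xi>z]\le\big(2+\sqrt{2\ln T}\big)\,\mathbb E(\xi-z)_++1/T .$$
Summing over the at most $K$ played arms and over $t$, and applying (4), proves (a). ∎

### E.2 Lower Bound

Replace $g$ by $\max\{g,\ell^{10}\}$, which costs a factor of at most $\ell^5$ in the bound. Put
$$\zeta:=\ell^{-6}g^{-1/2},\qquad y:=\ell^{-3}g^{-1/2},\qquad M:=\lceil T\zeta\rceil .$$
By Lemma 6, it suffices to obtain $M$ distinct leaders with probability $1-o(1)$ under $\mu=0$. All estimates below hold for large $T$, uniformly in $g$.

**Problem.** Let $g_j=2^jg$, and let $m$ be the largest index with $g_m\le T/2$. Then $g_m>T/4$. There are $\ell^8$ groups, each with arms indexed by $j=0,\dots,m$, so $d\le\ell^9$. The answers are the unions of groups, and every nonempty set of arms is an action. A group belongs to the leader when the sum $Z$ of its empirical means is positive.

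**Sampling rule.** In round $t\le g_m$, play all arms with $g_j\ge t$. The group sums are then independent centered Gaussians, with variance at most $2/g$. Each satisfies $|Z|\le\zeta$ with probability at least $\ell^{-6}/2$. With probability $1-o(1)$ at least $\ell$ groups do so, and we select $\ell$ of them.

From then on, follow a Hamiltonian cycle on the sign patterns of the selected groups. In the group whose sign is due to change, play the single arm $j$ that is smallest subject to $|Z|\ge4\ell/g_j$. If there is no such arm, play $j=m$. Since $M<2^\ell$, each of the first $M$ sign changes produces a new leader.

**Stopping the analysis.** For each selected group, put $u:=|Z|+4\ell/g_m$. Let $R$ be the sum of $1/g_j$ over the pulls after round $g_m$, and let $S$ be the number of sign changes since that round. Stop as soon as one of the following happens:

1. $S=M$;
2. $R\ge1/2$;
3. $u>y$ in some selected group;
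4. $|\mu_{t,a}|>\ell/\tilde N_{t,a}^{1/2}$ for some arm $a$.

Because of condition 2, we stop by round $T$. By a union bound, condition 4 has probability at most $2dTe^{-\ell^2/2}=o(1)$. At a further cost of $o(1)$ in total variation, we may condition each sample after round $g_m$ to lie in $[-\ell,\ell]$. These samples remain independent and centered, with variance at least $1/2$.

**One step.** Before we stop, the played arm $j$ satisfies
$$4\ell\ \le\ u\,g_j\ \le\ \ell^{-3}\sqrt g .\tag{5}$$
The lower bound follows from the choice of $j$. For $j=0$, the upper bound is $u\le y$. For $j\ge1$, we have $|Z|<8\ell/g_j$, so $ug_j\le12\ell\le\ell^{-3}\sqrt g$.

The count $n$ of this arm satisfies $g_j\le n$ and $n+1\le2g_j$. The group sum moves by $\Delta=(\xi-\bar Y_a(n))/(n+1)$. Conditionally on the past,
$$|\Delta|\le2\ell/g_j\le u/2,\qquad|\mathbb E\Delta|\le\ell g_j^{-3/2},\qquad\mathbb E\Delta^2\ge1/(8g_j^2).$$

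Let $\varphi(u)=u\ln(1/u)$. All its arguments below lie in $[1/T,1/e]$, where $0\le\varphi'\le\ell$ and $u\le\varphi(u)\le\ell u$. Since $\varphi''(u)=-1/u$, Taylor's formula and (5) give
$$\mathbb E\,\varphi\big(u+\mathrm{sign}(Z)\Delta\big)-\varphi(u)\le\frac{\ell^2}{g_j^{3/2}}-\frac1{24\,u\,g_j^2}\le-\frac{\ell^3/24-\ell^2}{g_j\sqrt g}\le-\frac1{g_j\sqrt g}.$$

If the sign does not change, the new value of $u$ is $u+\mathrm{sign}(Z)\Delta$. A sign change requires $|Z|\le2\ell/g_j$, which forces $j=m$. The new value of $u$ is then at most $6\ell/g_m\le24\ell/T$, so its potential $\varphi$ is at most $24\ell^2/T$.

**Conclusion.** Let $\Phi$ be the sum of $\varphi(u)$ over the selected groups. We have shown that
$$\Phi+\frac R{\sqrt g}-\frac{24\ell^2}T\,S$$
is a supermartingale until we stop. Initially each selected group has $u\le2\zeta$, so $\Phi\le2\ell^2\zeta$. Since $S\le M\le2T\zeta$, at the stopping time
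$$\mathbb E\big[\Phi+R/\sqrt g\big]\le50\,\ell^2\zeta=50\,y/\ell .$$
Under condition 2 or 3 we have $\Phi+R/\sqrt g\ge y$. These two conditions therefore have total probability at most $50/\ell$. Condition 1 holds with probability $1-o(1)$, which proves (b). ∎

### E.3 Proof of Corollary 5

Let $g=\lceil T^{2/3}\rceil$. While some count is below $g$, the first call of a learner increases $\sum_a\min\{\tilde N_{t,a},g\}$ with conditional probability at least $p$. The expected number of such calls is therefore at most $dg/p$.

Under C-Tracking, $\tilde N_{t,a}\ge\sum_{s\le t}\tilde w_{s,a}-|\mathcal A|^2$ (Jourdan et al., 2021, Appendix G.5.1). The number of such calls is then at most $1+(g+|\mathcal A|^2)/p$.

Once all counts have reached $g$, each new leader after the first requires a change of leader. Theorem 4(a) bounds the expected number of these changes. ∎
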